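# Analytic mixed constrained control problems: controllability in place of rank conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a maximum principle for autonomous optimal control problems with real analytic dynamics, real analytic mixed equality and inequality constraints, bounded controls and Lipschitz costs. No rank condition is imposed on the constraints. We construct from the dynamics and constraints a finite stratification of the state space, along which the admissible controls with tangent velocity can be transported in a Lipschitz way. The principle holds at every strong local minimizer that is noncharacteristic for this stratification. This is automatic when the velocity sets contain a fixed ball about the origin, and the trajectory may then graze the singular set, slide along it or cross it infinitely often. The costate is bounded, its component tangent to the current stratum is Lipschitz at every instant, and nondegenerate Euler and Weierstrass conditions hold relative to each stratum. Polynomial examples show that the costate can have unbounded variation, even when all constraints are inactive almost everywhere, and that the noncharacteristic hypothesis cannot be dropped.

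*Keywords:* Optimal control; Nonregular mixed constraints; Maximum principle; Lipschitz stratification

## 1. Introduction

This paper concerns the form taken by the maximum principle when an optimal trajectory meets states at which the mixed constraints lose rank. We study the problem

$$
\text{(P)}\quad\begin{cases}
\text{Minimize } l(x(0),x(1))+\int_0^1L(x(t),w(t))\,dt\\
\text{subject to}\\
\dot x(t)=f(x(t),w(t))&\text{a.e.},\\
b(x(t),w(t))=0,\quad g(x(t),w(t))\le0&\text{a.e.},\\
w(t)=(u(t),v(t)),\quad v(t)\in V&\text{a.e.},\\
x(0)\in C_0,\quad x(1)\in C_1,
\end{cases}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^{k_u}$, $v\in\mathbb R^{k_v}$, and $b,g$ are vector valued. A *process* is a pair $(x,w)$, with $x$ absolutely continuous and $w$ measurable, that satisfies the constraints. A process $(\bar x,\bar w)$ is a *strong local minimizer* if no process with $x$ uniformly close to $\bar x$ has lower cost.

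Classical necessary conditions require uniform full rank, with respect to $u$, of the Jacobian of all the constraints or of the nearly active ones [18]. In search of minimal hypotheses, de Pinho [11] proposed to require it only of

$$
\Upsilon(x,w)=\begin{bmatrix}b_u(x,w)\\ g_u^{a}(x,w)\end{bmatrix},
$$

where $g^a$ collects the active inequalities, and only at almost every point of the optimal process. This lets the trajectory pass through singular states on a null set of times. Those times matter. In Example 3.5 below they force the costate to have unbounded variation, so that [11, Theorem 3.1] does not hold as stated.

Later work follows two lines. The first obtains absolutely continuous costates under weaker qualifications, such as the bounded slope condition [8], the weak basic constraint qualification with calmness [14], or asymptotic regularity [16]. The second goes back to Dubovitskii and Milyutin, whose theory allows nonregular inequalities, keeps full rank for the equalities and gives costates of bounded variation. See [12], and [4] for the degeneracy of such multipliers. Neither kind of costate can describe Example 3.5.

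We place no qualification on the constraints and use their analyticity instead. Assume that $f,b,g$ are real analytic, $V$ is closed and subanalytic, and the admissible controls are bounded. Theorem 3.1 stratifies the state space and provides Lipschitz vector fields that span the tangent spaces of the strata. Along these fields the set of admissible controls with tangent velocity varies in a Lipschitz way, although it may be discontinuous or have infinite slope in other directions. Variations along the fields control the tangential part of the costate. The normal part obeys no differential equation, but the Weierstrass condition and the constancy of the Hamiltonian bound it at every *noncharacteristic* instant. The result is Theorem 3.2, a maximum principle for noncharacteristic strong local minimizers with Lipschitz costs. If the velocity sets contain a fixed ball about the origin, it applies whatever the singularities of the constraints and however the trajectory meets them.

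The nearest relatives of this result concern regional control, where interfaces are given in advance and the dynamics are smooth up to them. The principles in [1,3] assume finitely many switchings and transversal crossings. Stratified dynamics, tangential continuity and normal controllability appear as hypotheses in the Hamilton–Jacobi theory of [2,5]. Here the strata and the tangential regularity are derived from the constraints. Retaining only the tangential part of a covector at a boundary is an idea familiar from the propagation of singularities [15]. The results just cited allow data that are not analytic, and are not contained in ours.

The geometric part of our proof rests on the Lipschitz stratifications of Mostowski and Parusiński [19,20]. The variational part uses Ekeland's principle, as [11] does, together with the change of time of Dubovitskii and Milyutin. We keep the mixed constraints exactly and penalize the dynamics.

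## 2. Preliminaries

We write $B$ for the closed unit ball, $|E|$ for the measure of $E\subset[0,1]$, and $\|\cdot\|_s$ for the $L^s$ norm. The Hausdorff distance is $d_H$, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,A)=\infty$ for $A\ne\emptyset$. Lipschitz continuity of multifunctions refers to $d_H$.

The limiting normal cone and subdifferential are $N_A$ and $\partial\varphi$. The Clarke normal cone is $N_A^C=\operatorname{cl}\operatorname{co}N_A$. Its polar $T_A^C(x)$ consists of the vectors $e$ such that, whenever $x_i\to x$ in $A$ and $s_i\downarrow0$, there are $e_i\to e$ with $x_i+s_ie_i\in A$. Clarke's directional derivative $\varphi^\circ$ is the support function of $\operatorname{co}\partial\varphi$. See [7,21] for these notions, measurable selections and Ekeland's principle.

"Subanalytic" means globally subanalytic. We use the following standard facts [10].

- The class is closed under first order definitions and admits subanalytic selections, analytic cell decompositions and Whitney stratifications.
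- A subanalytic function of $s>0$ is $O(s^{-N})$ as $s\downarrow0$, for some $N$.
- For a subanalytic family of sets indexed by $\mathbb R^d$, taking closures commutes with taking fibres outside a parameter set of dimension less than $d$.

Let $Y$ be a compactly supported vector field with Lipschitz constant $\kappa$ and flow $\Phi_\theta$. Gronwall's inequality gives

$$
|\Phi_\theta(x)-\Phi_\theta(x')-(x-x')|\le(e^{\kappa|\theta|}-1)|x-x'|.\tag{1}
$$

Hence, if $x(\cdot)$ is absolutely continuous and $a(\cdot)$ is Lipschitz with $|a|\le1$, the arc $y(t)=\Phi_{a(t)}(x(t))$ is absolutely continuous and

$$
|\dot y-\dot x-\dot a\,Y(x)|\le C|a|(|\dot x|+|\dot a|)\quad\text{a.e.}\tag{2}
$$

The next statement combines the existence of subanalytic Lipschitz stratifications [20] (see also [17]) with their extension property for vector fields [19, Proposition 1.5].

**Proposition 2.1.** *Given a closed ball in a Euclidean space and finitely many subanalytic subsets, there is a finite partition of the ball into connected subanalytic manifolds, called strata, with these properties. Each given set is a union of strata. The union of the strata of dimension at most $j$ is closed for every $j$. Every vector tangent to a stratum at a point is the value at that point of a Lipschitz vector field on the ball that is tangent to all strata.*

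After multiplication by a cutoff supported inside the ball, such a field has a flow that preserves every stratum. This follows from uniqueness of trajectories, by induction on the dimension of the strata.

## 3. Main results

Fix an open ball $\Omega\subset\mathbb R^n$. Our hypotheses on the data are the following.

**(H1)** The functions $f,b,g$ are real analytic, $V$ is closed and subanalytic, and the set
$$S=\{(x,w):x\in\operatorname{cl}\Omega,\ b(x,w)=0,\ g(x,w)\le0,\ v\in V\}$$
is bounded.

**(H2)** The functions $l,L$ are locally Lipschitz, and $C_0,C_1$ are closed.

Put $S(x)=\{w:(x,w)\in S\}$ and $F(x)=f(x,S(x))$. These sets may be empty or nonconvex. Pure state constraints are allowed among $b$ and $g$, and the constraints may outnumber the controls.

By a *stratification* we mean a partition $\Omega=X_0\cup\dots\cup X_n$ in which $X_j$ is empty or a subanalytic analytic submanifold of dimension $j$, and each $A_j=X_0\cup\dots\cup X_j$ is closed in $\Omega$. For $x\in X_j$, write $X(x)=X_j$, let $T(x)$ be the tangent space at $x$, and let $\Pi(x)$ be the orthogonal projection onto it. Define

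$$
U(x)=\{w\in S(x):f(x,w)\in T(x)\},\qquad S_j=\{(x,w):x\in X_j,\ w\in U(x)\}.
$$

On $X_n$ we have $U(x)=S(x)$. Any absolutely continuous arc in $\Omega$ satisfies $\dot x(t)\in T(x(t))$ a.e., because the sets $\{t:x(t)\in X_j\}$ have only countably many isolated points. Thus every process in $\Omega$ satisfies $w(t)\in U(x(t))$ a.e.

A Lipschitz vector field $Y$ with compact support in $\Omega$ is *liftable* if its flow preserves each $X_j$ and, for some constant $C_Y$,

$$
|\Pi(\Phi_\theta(x))-\Pi(x)|+d_H\big(U(\Phi_\theta(x)),U(x)\big)\le C_Y|\theta|\quad\text{for all }x\in\Omega,\ \theta\in\mathbb R.\tag{3}
$$

**Theorem 3.1.** *Under* (H1) *there is a stratification, depending only on $\Omega$, $f$ and $S$, such that*

(a) *$X_n$ is the set of all points of $\Omega$ near which $S(\cdot)$ is Lipschitz;*

(b) *$U$ is locally Lipschitz on each $X_j$;*

(c) *for each $x\in\Omega$ and $e\in T(x)$ there is a liftable field with $Y(x)=e$.*

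The substance is in (c). The constant in (3) is uniform on all the strata that accumulate at $x$, although the Lipschitz constants in (b) may blow up there.

Fix such a stratification and a process $(\bar x,\bar w)$ in $\Omega$. Put $I_j=\{t:\bar x(t)\in X_j\}$ and

$$
\Theta(x,w,p)=|p\cdot f(x,w)|+\max_{w'\in U(x)}p\cdot\big(f(x,w')-f(x,w)\big).
$$

An instant $s$ is *noncharacteristic* if there is $C$ such that, for almost every $t$ near $s$,

$$
|p|\le C\big(|\Pi(\bar x(s))p|+\Theta(\bar x(t),\bar w(t),p)\big)\quad\text{for all }p\in T(\bar x(t)).\tag{4}
$$

**(H3)** Every $s\in[0,1]$ is noncharacteristic.

Condition (4) excludes an abnormal multiplier concentrated at $s$, that is, a unit normal to the stratum which satisfies in the limit the Weierstrass condition with zero Hamiltonian. It involves no derivative of $b$ or $g$.

**Theorem 3.2.** *Let $(\bar x,\bar w)$ be a strong local minimizer for* (P) *with trajectory in $\Omega$, and assume* (H1)–(H3). *Set*
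$$H_\lambda(x,p,w)=p\cdot f(x,w)-\lambda L(x,w).$$
*There exist $\lambda\ge0$, $h\in\mathbb R$ and a bounded function $p:[0,1]\to\mathbb R^n$, with $p(t)\in T(\bar x(t))$ for all $t$, such that:*

(i) $\operatorname{ess\,inf}_t\,(\lambda+|p(t)|)>0$;

(ii) *$p$ is locally Lipschitz on each $I_j$, and for every compact subset $K$ of a stratum there is $C_K$ with*
$$|\Pi(\bar x(s))(p(t)-p(s))|\le C_K|t-s|\quad\text{whenever }\bar x(s)\in K,\ t\in[0,1];$$

(iii) *for almost every $t\in I_j$, with $\dot p$ the derivative of $p|_{I_j}$,*
$$(-\dot p(t),0)\in\operatorname{co}\partial_{x,w}H_\lambda(\bar x(t),p(t),\bar w(t))-N^C_{S_j}(\bar x(t),\bar w(t));$$

(iv) *for almost every $t$,*
$$H_\lambda(\bar x(t),p(t),\bar w(t))=\max_{w\in U(\bar x(t))}H_\lambda(\bar x(t),p(t),w)=h;$$

(v) $(p(0),-p(1))\in\lambda\partial l(\bar x(0),\bar x(1))+N_{C_0\cap X(\bar x(0))}(\bar x(0))\times N_{C_1\cap X(\bar x(1))}(\bar x(1))$.

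No structure is assumed of the sets $I_j$, which may be Cantor sets of positive measure. Assertion (ii) links them, since it holds at every $s$ and for $t$ in any stratum. At an isolated crossing it says that $p$ can jump only in normal directions. We make no claim about the sign of such a jump. If the trajectory stays in $X_n$, then $p$ is Lipschitz and we recover the usual principle with a joint subdifferential.

**Proposition 3.3.** *An instant $s$ is noncharacteristic if, for some $\gamma>0$, one of the following conditions holds for almost every $t$ near $s$:*

(a) $\gamma B\subset F(\bar x(t))$;

(b) *$\bar x(t)\in X_n$ and $\gamma B\subset T(\bar x(s))+\operatorname{co}F(\bar x(t))$;*

(c) *$\bar x(s)\in X_{n-1}$ and $|\nu\cdot\dot{\bar x}(t)|\ge\gamma$, where $\nu$ is a unit normal to $X_{n-1}$ at $\bar x(s)$;*

(d) $\bar x(t)\in X(\bar x(s))$.

**Proof.** Note that $\Theta(x,w,p)\ge\max_{U(x)}p\cdot f$. In case (a), for nonzero $p\in T(\bar x(t))$ the velocity $\gamma p/|p|$ comes from a control in $U(\bar x(t))$, so $\Theta\ge\gamma|p|$. In cases (b) and (c), $\Theta\ge\gamma|p|$ for $p\perp T(\bar x(s))$, and $\Theta$ is uniformly Lipschitz in $p$. Case (d) follows from the continuity of $\Pi$ on a stratum. ∎

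Condition (a) can be checked without knowing the stratification. So can the hypotheses of the next result, which gives explicit multipliers under an almost everywhere rank condition with no uniformity.

**Corollary 3.4.** *Assume* (H1) *and* (H2), *and let $(\bar x,\bar w)$ be a strong local minimizer in $\Omega$. Suppose that, for some $\gamma>0$ and almost every $t$, we have $\gamma B\subset\operatorname{co}F(\bar x(t))$ and $\Upsilon(\bar x(t),w)$ has full row rank for all $w\in S(\bar x(t))$. Then the conclusions of Theorem 3.2 hold, $I_n$ is relatively open and of full measure, and there are measurable $q,r,\xi$ such that, almost everywhere along the process,*

$$
(-\dot p,0,\xi)\in\operatorname{co}\partial_{x,u,v}(H_\lambda+q\cdot b+r\cdot g),\qquad \xi\in N_V^C(\bar v),\quad r\le0,\quad r\cdot g=0.
$$

**Proof.** Near a point of $S$ where $\Upsilon$ has full row rank, the implicit function theorem compensates a change in $x$ by a proportional change in $u$, keeping $v$, $b$ and $g^a$ fixed. By compactness of $S$, the multifunction $S(\cdot)$ is therefore Lipschitz near $\bar x(t)$ for almost every $t$. Hence Proposition 3.3(b) applies.

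At a point of full rank, [21, Theorem 6.14] places $N_S$ in the cone of vectors $-\nabla(q\cdot b+r\cdot g)+(0,0,\xi)$, with $r$ and $\xi$ as stated. This convex cone is closed, because the $u$ component bounds $(q,r)$. It therefore contains $N_S^C$. Now use (iii) and a measurable selection. ∎

**Example 3.5** (a costate of unbounded variation). Let $R$ be the counterclockwise rotation of $\mathbb R^2$ by a right angle. Minimize $\frac12\int_0^1|u-3Rv|^2dt$ subject to

$$
\dot x=u,\quad v\in\{-1,1\}^2,\quad v_1x_1\ge0,\quad v_2x_2\ge0,\quad |u|^2\le25,\quad x(0)=(2,0),\quad x(1)=0.
$$

Along any process, $\frac d{dt}(|x_1|+|x_2|)=v\cdot u$ a.e. Also $\frac12|u-3Rv|^2\ge-v\cdot u-1$, with equality exactly when $u=3Rv-v$. So the cost is at least $1$, even without the bound on $u$. This value is attained by the polygonal spiral through $(2,0),(0,1),(-\frac12,0),\dots$, which meets the axes at the times $1-2^{-i}$. At all other times $t<1$ every inequality is inactive.

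Hypotheses (H1)–(H3) hold, the last by Proposition 3.3(a). Stationarity in $u$ forces $p=-\lambda\bar v$ a.e., and $\bar v$ has infinitely many jumps of size $2$. Thus a costate of bounded variation must have $\lambda=0$ and $p=0$ a.e. By contrast, $\lambda=h=1$ and $p=-\Pi(\bar x)\bar v$ satisfy Theorem 3.2.

With the bound on $u$ omitted, the example satisfies the hypotheses of [11, Theorem 3.1] but not its conclusion. If a nonempty matrix $\Upsilon$ is wanted, add a control $u_3$ and the constraint $u_3=0$.

**Example 3.6** ((H3) cannot be dropped, even at one instant). Minimize $\frac12\int_0^1v^2dt-x_2(1)$ subject to $x(0)=0$ and

$$
\dot x_1=1,\quad\dot x_2=u,\quad x_1u=x_2+x_1^2v,\quad x_2^2\le4x_1^4,\quad u^2\le25,\quad v\in[-2,2].
$$

Every process satisfies $(x_2/t)'=v$, and $x_2/t\to0$ as $t\downarrow0$. Hence $x_2(1)=\int_0^1v\,dt$, and $\bar v=1$, $\bar x=(t,t^2)$ is optimal. For $t>0$ the trajectory lies in $X_2$, so these instants are noncharacteristic. Conditions (ii), (iii) and (v) give $\dot p_2=-p_2/t$ and $p(1)=(0,\lambda)$. Thus $p_2=\lambda/t$. If $\lambda>0$ the costate is unbounded, and if $\lambda=0$ it vanishes on $(0,1]$.

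## 4. Proof of Theorem 3.1

We treat functions first and then reduce multifunctions to functions.

**Step 1.** *Bounded subanalytic functions are Lipschitz along sufficiently many flows.*

Estimates of this kind underlie the construction in [20]. We recover the one we need from Proposition 2.1.

**Lemma 4.1.** *Let $\varphi$ be a bounded subanalytic vector function on $\Omega$. There is a finite partition of $\Omega$ into connected subanalytic manifolds, on each of which $\varphi$ is continuous, with the following property. Every vector tangent to a piece at a point $x$ is the value at $x$ of a Lipschitz field, supported in an arbitrarily small neighbourhood of $x$, whose flow satisfies*
$$|\varphi(\Phi_\theta(y))-\varphi(y)|\le C|\theta|\quad\text{for all }y\in\Omega,\ \theta\in\mathbb R.$$

**Proof.** Partition $\Omega$ into analytic cells $Z$ on which $\varphi$ is analytic, and put $\delta_Z=\min\{1,\operatorname{dist}(\cdot,\operatorname{cl}Z\setminus Z)\}$. On the compact set $Z\cap\{\delta_Z\ge s\}$ the function $\varphi$ is Lipschitz. Its best constant is subanalytic in $s$, hence at most $Cs^{-N}$ for some integer $N\ge1$. For $y,y'\in Z$ with $\delta_Z(y)\le\delta_Z(y')$ we obtain

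$$
|(\delta_Z^N\varphi)(y)-(\delta_Z^N\varphi)(y')|\le C|y-y'|+\sup|\varphi|\,|\delta_Z^N(y)-\delta_Z^N(y')|.
$$

So each component of $\varphi|_Z$ is a quotient of two Lipschitz subanalytic functions, with positive denominator. Extend these to $\mathbb R^n$ by McShane's formula, which preserves both properties. Let $\psi$ range over the finitely many functions so obtained.

Apply Proposition 2.1 in a large ball of $\mathbb R^{n+1}$ to the sets $Z\times\{0\}$ and the graphs of the functions $\psi|_\Omega$. The strata in $\Omega\times\{0\}$ define our partition. Extend a given tangent vector to a Lipschitz field tangent to all strata, and cut it off near $(x,0)$. Its flow $\tilde\Phi$ restricts to a flow $\Phi$ on $\Omega$ that preserves each $Z$.

Since $\tilde\Phi_\theta(y,\psi(y))=(y',\psi(y'))$ for some $y'$, inequality (1) applied to $(y,\psi(y))$ and $(y,0)$ gives

$$
\big|\big(y'-\Phi_\theta(y),\ \psi(y')-\psi(y)\big)\big|\le(e^{\kappa|\theta|}-1)|\psi(y)|.
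$$

As $\psi$ is Lipschitz, it follows that $|d\psi/d\theta|\le C|\psi|$ almost everywhere along every trajectory of $\Phi$. By the quotient rule, $d\varphi/d\theta$ is uniformly bounded along these trajectories. ∎

**Step 2.** *Finitely many functions control a subanalytic multifunction.*

The first assertion of the next lemma is known; see [9,13]. The second uses Auerbach's device of a basis of nearly maximal volume.

**Lemma 4.2.** *Let $G$ be a multifunction on $\Omega$ with nonempty compact values and bounded subanalytic graph. There is a finite partition of $\Omega$ into subanalytic manifolds on each of which $G$ is locally Lipschitz. Moreover, there is a bounded subanalytic vector function $\varphi$, including the indicators of the pieces among its components, with this property: if $\varphi\circ y$ is $C$-Lipschitz for a $C^1$ curve $y(\cdot)$ in $\Omega$, then $G\circ y$ is $4nC$-Lipschitz.*

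**Proof.** The indicators confine such a curve to one piece. By induction on dimension, it suffices to construct $\varphi$ on a cell $Z$ of dimension $d\ge1$, after removing closed subanalytic subsets of smaller dimension. A coordinate projection identifies $Z$ with an open subset of $\mathbb R^d$.

We may assume that the graph of $G$ over $Z$ is relatively closed. Take a Whitney stratification of it, and remove from $Z$ the closure of the critical values of the projections of its strata. By Whitney's condition (a), a limiting normal $(\xi,0)$ to the graph is orthogonal to the stratum through its base point. That stratum projects submersively, so $\xi=0$. The Mordukhovich criterion and compactness [21, Theorems 9.40 and 9.38] show that $G$ is locally Lipschitz on $Z$.

Let $O$ be an open ball containing all values of $G$, and put $\chi(y,z)=\operatorname{dist}(z,G(y))$ on $Z\times O$. This function is $C^1$ on a dense open subanalytic set $\mathcal O$. After shrinking $Z$, every fibre $\mathcal O_y$ has full measure in $O$. The set

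$$
\Xi(y)=\{\nabla_y\chi(y,z):z\in\mathcal O_y\}
$$

is bounded for each $y$. Choose in $\Xi(y)$ a basis of its span whose volume is at least half the supremum of such volumes. By Cramer's rule, every element of $\Xi(y)$ has coordinates in $[-2,2]$ in this basis.

We can therefore select subanalytic functions $z_1(y),\dots,z_d(y)\in\mathcal O_y$, with repetitions if needed, such that every element of $\Xi(y)$ is a combination of the $\nabla_y\chi(y,z_i(y))$ with coefficients in $[-2,2]$. After shrinking $Z$ again, the $z_i$ are $C^1$. Take for $\varphi$ the functions $z_i(y)$ and $\chi(y,z_i(y))$.

Let $y(\theta)$ be a curve as in the statement. Since $|\nabla_z\chi|\le1$, the chain rule gives $|\nabla_y\chi(y,z_i(y))\cdot y'|\le2C$. Hence $|\nabla_y\chi(y,z)\cdot y'|\le4dC$ whenever $(y(\theta),z)\in\mathcal O$. By Fubini's theorem, for almost every $z$ this holds for almost every $\theta$. The locally Lipschitz function $\chi(y(\cdot),z)$ is thus $4dC$-Lipschitz for almost every $z$, and by continuity for all $z\in O$. This is the required bound on $d_H$. ∎

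**Step 3.** *We construct the strata by descending induction.*

Start from $A_n=\Omega$. Suppose that $X_n,\dots,X_{j+1}$ are defined and that their complement $A_j$ is subanalytic, closed in $\Omega$ and of dimension at most $j$. Choose a subanalytic analytic $j$-manifold $X'$, possibly empty, that is open in $A_j$ and satisfies $\dim(A_j\setminus X')<j$. Define $\Pi$ and $U$ on $X'$ by means of its tangent spaces.

Fix $w_*$ at distance at least $1$ from all the sets $S(x)$. Put

$$
G(x)=\{\Pi(x)\}\times\big(U(x)\cup\{w_*\}\big)\quad\text{on }X'\cup X_{j+1}\cup\dots\cup X_n,
$$

and let $G$ be a fixed singleton elsewhere. Whenever $d_H(G(x),G(x'))<1$ for two points of this union, it bounds both $|\Pi(x)-\Pi(x')|$ and $d_H(U(x),U(x'))$.

Apply Lemma 4.2 to $G$, add to $\varphi$ the indicators of $X',X_{j+1},\dots,X_n$, and apply Lemma 4.1. Let $X_j$ be the union of the resulting $j$-dimensional pieces contained in $X'$. Each is open in $A_j$. So $A_{j-1}=A_j\setminus X_j$ is closed in $\Omega$ and has dimension less than $j$, and (b) holds on $X_j$.

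For $x\in X_j$, take the fields of Lemma 4.1 with support disjoint from $A_{j-1}$. Their flows fix $A_{j-1}$ pointwise and preserve $X_j,\dots,X_n$, and they satisfy (3) by Lemma 4.2. They are therefore liftable, however $A_{j-1}$ is stratified later.

At the first stage $j=n$, before continuing, enlarge $X_n$ to the open subanalytic set described in (a). At a point of that set every Lipschitz field with sufficiently small support is liftable. This proves Theorem 3.1. ∎

## 5. Proof of Theorem 3.2

We compare $\bar x$ with arcs that visit the same strata at the same parameter values, and we allow a change of time. The main difficulty is that approximate costates might concentrate near singular instants and vanish in the limit. Hypothesis (H3) prevents this only where the control is close to $\bar w$. We therefore use a barrier that keeps the control close to $\bar w$ on part of each set in a fine partition of $[0,1]$.

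**Step 1.** *We choose vector fields and a partition of the time interval.*

For $x\in X_j$ let $\delta(x)=\min\{1,\operatorname{dist}(x,A_{j-1})\}$, with $A_{-1}=\emptyset$. For $x,x'$ in the same stratum put

$$
\varrho(x,x')=|x-x'|+|\log\delta(x)-\log\delta(x')|+|\Pi(x)-\Pi(x')|+d_H(U(x),U(x')).
$$

The flow of a liftable field preserves $A_{j-1}$ and is bi-Lipschitz with constant $e^{\kappa|\theta|}$. With (3), this gives $\varrho(\Phi_\theta(x),x)\le C|\theta|$.

Let $Y_1,Y_2,\dots$ be uniformly dense in the set of liftable fields. By Theorem 3.1(c), the vectors $Y_i(x)$ are dense in $T(x)$ for every $x$. On a compact subset $K$ of a stratum, finitely many of these fields span $T(x)$. Summing over them, we have

$$
\Pi(x)p=\sum_i(p\cdot Y_i(x))\,e_i(x)=\sum_i(p\cdot e_i(x))\,Y_i(x),\qquad x\in K,\tag{5}
$$

where $e_i=(I-\Pi+\sum_{i'}Y_{i'}Y_{i'}^{\mathsf T})^{-1}Y_i$ is Lipschitz on $K$.

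We claim that there are $i_0$, $C_*\ge1$ and $r_0>0$ such that, for almost every $t$,

$$
|p|\le C_*\Big(\sum_{i\le i_0}|p\cdot Y_i(x)|+\Theta(x,w,p)\Big)\tag{6}
$$

whenever $x\in X(\bar x(t))$, $\varrho(x,\bar x(t))\le r_0$, $|w-\bar w(t)|\le r_0$ and $p\in T(x)$.

To see this, insert (5) at $\bar x(s)$ into (4). Replacing $Y_i(\bar x(s))$ by $Y_i(\bar x(t))$ causes an error $O(|t-s|)|p|$, which is absorbed for $t$ near $s$. A finite cover of $[0,1]$ gives (6) for $(x,w)=(\bar x(t),\bar w(t))$. In general, apply this case to $\Pi(\bar x(t))p$ and absorb an error $O(r_0)|p|$. We also take $r_0$ less than $1/2$ and less than the distance from the trajectory to $\partial\Omega$. Set

$$
M=C_*(1+2\operatorname{diam}S).
$$

Enumerate as $E_1,E_2,\dots$ the sets $\{t\in I_j:2^{-\nu-1}<\delta(\bar x(t))\le2^{-\nu}\}$, for $0\le j\le n$ and integers $\nu\ge0$. The points within $\varrho$-distance $r_0$ of $\bar x(E_m)$ lie in a compact subset $K_m$ of one stratum.

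For each $m$, divide $[0,1]$ into finitely many intervals of length at most $\ell_m$, and intersect them with $E_m$. The intersections of positive measure are the *cells of level $m$*. Together the cells partition $[0,1]$ up to a null set. For a cell $Q$ write

$$
\|D\|_Q=\Big(\frac1{|Q|}\int_Q|D|^2dt\Big)^{1/2}.
$$

The numbers $\ell_m$ will be fixed in Step 4. Constants denoted by $C$ may depend on the fields being used, but not on the cells or on the parameter $\varepsilon$ below.

**Step 2.** *We apply Ekeland's principle.*

Let $\bar c=(\bar x(0),\bar x(1))$. Let $\mathcal C$ be the intersection of $(C_0\cap X(\bar x(0)))\times(C_1\cap X(\bar x(1)))$ with a closed ball about $\bar c$, so small that $\mathcal C$ is closed. Consider all $z=(x,w,\sigma,c,\rho)$ such that

- $x$ is continuous, with $x(t)\in X(\bar x(t))$ and $\varrho(x(t),\bar x(t))\le r_0$ for every $t$;
- $w,\sigma$ are measurable, with $w(t)\in U(x(t))$ and $\sigma(t)\in[\frac12,\frac32]$ a.e.;
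- $c=(c_0,c_1)\in\mathcal C$ and $\rho\ge0$.

By Theorem 3.1(b) and compactness of the $K_m$, this set is complete for the metric

$$
d(z,z')=\sup_t\varrho(x(t),x'(t))+\|w-w'\|_1+\|\sigma-\sigma'\|_1+|c-c'|+|\rho-\rho'|.
$$

Let $\bar J$ be the cost of $(\bar x,\bar w)$ and let $\varepsilon>0$ be small. For $x\in W^{1,2}$ define

$$
D=\dot x-\sigma f(x,w),\qquad \Lambda=\Big(l(c)+\int_0^1\sigma L(x,w)\,dt-\bar J+\varepsilon^2\Big)^+,
$$

$$
J(z)=\Big(\Lambda^2+\|D\|_2^2+|x(0)-c_0|^2+|x(1)-c_1|^2+\Big(\int_0^1\sigma\,dt-1\Big)^2\Big)^{1/2},
$$

$$
\beta_Q(z)=\frac1{|Q|}\int_Q(|\sigma-1|+|w-\bar w|)\,dt+M\|D\|_Q,\qquad
\Psi(z)=J(z)+\varepsilon^3\sum_Q\frac{|Q|}{\rho-\beta_Q(z)}.
$$

Put $\Psi=+\infty$ unless $x\in W^{1,2}$ and $\beta_Q<\rho$ for every cell. Along a convergent sequence with $J$ bounded, the functions $D$ converge weakly in $L^2$. It follows that $\Psi$ is lower semicontinuous.

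At $z^0=(\bar x,\bar w,1,\bar c,\varepsilon)$ we have $\Psi=2\varepsilon^2$, and $\Psi\ge0$ everywhere. Ekeland's principle gives a point $z=(x,w,\sigma,c,\rho)$ that minimizes $\Psi+\varepsilon d(\cdot,z)$ and satisfies

$$
d(z,z^0)\le2\varepsilon,\qquad J(z)\le2\varepsilon^2,\qquad\beta_Q(z)<\rho\le3\varepsilon.\tag{7}
$$

For small $\varepsilon$ we have $J=J(z)>0$. Otherwise the change of time $\tau=\int_0^t\sigma$ would turn $(x,w)$ into a process of (P) within $O(\varepsilon)$ of $\bar x$, of cost at most $\bar J-\varepsilon^2$. Define

$$
\lambda=\frac\Lambda J,\quad p=\frac DJ,\quad\pi_0=\frac{x(0)-c_0}J,\quad\pi_1=\frac{c_1-x(1)}J,\quad h=\frac{\int_0^1\sigma\,dt-1}J,\quad\mu_Q=\frac{\varepsilon^3}{(\rho-\beta_Q)^2}.
$$

Then $p(t)\in T(x(t))$ a.e., and

$$
\lambda^2+\|p\|_2^2+|\pi_0|^2+|\pi_1|^2+h^2=1.\tag{8}
$$

We shall need a lower bound for the weaker quantity

$$
\mathcal N=\varepsilon+\lambda+\|p\|_1+|\pi_0|+|\pi_1|+|h|.
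$$

Call $Q$ *defective* if $\|D\|_Q>0$. On such a cell set $\tilde p=p+M\mu_QD/\|D\|_Q$. Both terms are positive multiples of $D$, so

$$
\|\tilde p\|_Q=\|p\|_Q+M\mu_Q.\tag{9}
$$

**Step 3.** *We derive necessary conditions at $z$.*

Suppose the quantities entering $J$ receive increments of order $\theta$, in $L^2$ in the case of $D$. Denoting increments by brackets, the change in $J$ is

$$
\lambda\Big[l+\int\sigma L\Big]+\int p\cdot[D]+\pi_0\cdot[x(0)-c_0]-\pi_1\cdot[x(1)-c_1]+h\int[\sigma]+O(\theta^2).\tag{10}
$$

Varying $c$ alone, and then increasing $\rho$ alone, gives

$$
(\pi_0,-\pi_1)\in\lambda\partial l(c)+N_{\mathcal C}(c)+\varepsilon B,\qquad\mu_Q|Q|\le\varepsilon.\tag{11}
$$

*Flow variations.* Let $Y$ be liftable, $a$ a Lipschitz scalar function, and $\zeta$ a bounded measurable function with values in the control space. For small $\theta>0$ put $x_\theta=\Phi_{\theta a}(x)$. Let $w_\theta$ be a measurable nearest point of $U(x_\theta)$ to $w+\theta a\zeta$. By (2) and (3), with $C$ depending also on $\|\zeta\|_\infty$,

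$$
|w_\theta-w|\le C\theta|a|,\qquad|D_\theta-D-\theta\dot aY(x)|\le C\theta|a|(1+|D|).
$$

Since $\|D\|_Q\le1$ by (7), the increase of each $\beta_Q$ is at most

$$
M\big(\|D+\theta\dot aY(x)\|_Q-\|D\|_Q\big)+C\theta\|a\|_\infty.\tag{12}
$$

The quotients $(x_\theta-x)/\theta$ converge uniformly to $aY(x)$. Their derivatives are bounded in $L^2$, and so converge weakly.

First increase $\rho$ by $C\theta(\|a\|_\infty+\|\dot a\|_\infty)$, so that no term of the barrier increases. Minimality and (10) yield

$$
\begin{aligned}
0\le{}&\int_0^1p\cdot\frac d{dt}\big(aY(x)\big)dt+a(0)\pi_0\cdot Y(x(0))-a(1)\pi_1\cdot Y(x(1))\\
&+\liminf_{\theta\downarrow0}\int_0^1\sigma\,\frac{H_\lambda(x,p,w)-H_\lambda(x_\theta,p,w_\theta)}\theta\,dt+C\varepsilon(\|a\|_\infty+\|\dot a\|_\infty).
\end{aligned}\tag{13}
$$

The last integrand is bounded in absolute value by $C|a|(\lambda+|p|)$. Also $\int|p||\dot x|\le C\|p\|_1+\|D\|_2\le C\mathcal N$. Taking $\zeta=0$ and both signs of $a$, we find

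$$
\Big|\int_0^1\dot a\;p\cdot Y(x)\,dt\Big|\le C\mathcal N\|a\|_\infty+C\varepsilon\|\dot a\|_\infty.\tag{14}
$$

Next suppose that $\dot a$ vanishes outside finitely many defective cells, and increase $\rho$ only by the last term of (12). The barrier then increases by at most $\theta\int\dot a\,(\tilde p-p)\cdot Y(x)\,dt+o(\theta)$. The same calculation gives, for these $a$,

$$
\Big|\int_0^1\dot a\;\tilde p\cdot Y(x)\,dt\Big|\le C\mathcal N\|a\|_\infty.\tag{15}
$$

*Needle variations.* Fix a cell $Q$. Let $(\sigma',w')$ be a measurable selection of $[\frac12,\frac32]\times U(x)$ that equals $(\sigma,w)$ off $Q$. The vector $\Delta=\sigma'f(x,w')-\sigma f(x,w)$ lies in $T(x)$. By (5) it is a finite sum $\sum\alpha_iY_i(x)$, with bounded coefficients that vanish off $Q$.

For small fixed $\theta>0$, choose sets $G_\nu\subset Q$ whose indicators converge weakly$^*$ to $\theta1_Q$. The functions

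$$
a_{i,\nu}(t)=\int_0^t(1_{G_\nu}-\theta)\alpha_i\,ds
$$

tend uniformly to zero and have uniformly bounded derivatives. Obtain $x_\nu(t)$ from $x(t)$ by following in succession the flow of each $Y_i$ for time $a_{i,\nu}(t)$. Use $(\sigma',w')$ on $G_\nu$ and $(\sigma,w)$ elsewhere, and project the control onto $U(x_\nu)$. By (2) and (3), uniformly in $t$,

$$
D_\nu=D+(1_{G_\nu}-\theta)\Delta-1_{G_\nu}\Delta+o(1)(1+|D|)=D-\theta\Delta+o(1)(1+|D|).
$$

An increase of $\rho$ by $o(1)$ keeps the barrier terms of all other cells from increasing. Let $\nu\to\infty$ in the minimality inequality, divide by $\theta$, and let $\theta\downarrow0$. We obtain

$$
\begin{aligned}
\int_Q\big\{\sigma'(H_\lambda(x,p,w')-h)&-\sigma(H_\lambda(x,p,w)-h)\big\}dt\\
&\le(\varepsilon+\mu_Q)\int_Q(|\sigma'-\sigma|+|w'-w|)\,dt+M\mu_Q|Q|\,\frac d{d\theta}\Big|_{0+}\|D-\theta\Delta\|_Q.
\end{aligned}\tag{16}
$$

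By (11), the right side is at most $C\varepsilon$.

If $Q$ is defective, the last term of (16) equals $-\int_Q(\tilde p-p)\cdot\Delta\,dt$. Measurable selection then shows that, for almost every $t\in Q$ and all $(\sigma',w')\in[\frac12,\frac32]\times U(x(t))$,

$$
\sigma'(H_\lambda(x,\tilde p,w')-h)-\sigma(H_\lambda(x,\tilde p,w)-h)\le(\varepsilon+\mu_Q)(|\sigma'-\sigma|+|w'-w|).\tag{17}
$$

**Step 4.** *We show that $\mathcal N$ is bounded away from zero.*

Taking $a(0)=0$ in (15), so that $\|a\|_\infty\le\|\dot a\|_1$, gives

$$
|\tilde p\cdot Y(x)|\le C\mathcal N\quad\text{a.e. on defective cells}.\tag{18}
$$

Now take finitely many defective cells of one level. On each, let $\dot a=1_{E'}/|E'|-1_{E''}/|E''|$, where $E',E''$ are subsets of that cell of positive measure. These cells lie in nonoverlapping intervals, so $\|a\|_\infty\le1$. By (15), the essential oscillations of $\tilde p\cdot Y(x)$ on the defective cells of one level have sum at most $C\mathcal N$.

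Combine this with (18), formula (5) on $K_m$, and the bound $\|\dot x\|_1\le C$. We obtain

$$
\sum_{Q\text{ defective of level }m}\operatorname{osc}_Q\tilde p\le\Gamma_m\mathcal N,\tag{19}
$$

where $\Gamma_m\ge1$ is independent of $\varepsilon$ and of the cells. We now fix $\ell_m=2^{-m}\Gamma_m^{-2}$.

Let $Q$ be defective, and take $3\varepsilon\le r_0$. By (7), $|\sigma-1|+|w-\bar w|<3\varepsilon$ on a subset of $Q$ of positive measure. There $\sigma$ is interior to $[\frac12,\frac32]$. Using (17) first with $w'=w$ and then with $\sigma'=\sigma$, we get

$$
\Theta(x,w,\tilde p)\le C\mathcal N+(1+2\operatorname{diam}S)\mu_Q
$$

on that subset. There (6) and (18) give $|\tilde p|\le C\mathcal N+M\mu_Q$. Consequently

$$
\|\tilde p\|_Q\le C\mathcal N+M\mu_Q+\operatorname{osc}_Q\tilde p.
$$

By (9) the barrier multiplier cancels, leaving $\|p\|_Q\le C\mathcal N+\operatorname{osc}_Q\tilde p$. On the other cells $p=0$. Hence, by (19),

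$$
\|p\|_2^2=\sum_Q|Q|\,\|p\|_Q^2\le C\mathcal N^2+2\sum_m\ell_m\Gamma_m^2\mathcal N^2\le C\mathcal N^2.
$$

Together with (8), this proves

$$
\mathcal N\ge1/C.\tag{20}
$$

**Step 5.** *We let $\varepsilon$ tend to zero.*

From now on the objects of Steps 2–4 carry the subscript $\varepsilon$. Along a sequence $\varepsilon\to0$, the quantities $\lambda_\varepsilon,h_\varepsilon,\pi_{0,\varepsilon},\pi_{1,\varepsilon}$ converge to limits $\lambda,h,\pi_0,\pi_1$. Moreover $x_\varepsilon\to\bar x$ uniformly in $\varrho$, and $(w_\varepsilon,\sigma_\varepsilon)\to(\bar w,1)$ a.e.

Let $\mathcal A_\nu$ denote averaging over $\nu$ equal subintervals of $[0,1]$. In (14) take $a(0)=0$ and $\dot a=\psi-\mathcal A_\nu\psi$, with $|\psi|\le1$ arbitrary. Then $P_\varepsilon=p_\varepsilon\cdot Y(x_\varepsilon)$ satisfies

$$
\|P_\varepsilon-\mathcal A_\nu P_\varepsilon\|_1\le C(1/\nu+\varepsilon).
$$

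So the sequence $P_\varepsilon$ is relatively compact in $L^1$. A diagonal extraction over the $Y_i$, together with (5), gives $p_\varepsilon\to p$ a.e., with $p(t)\in T(\bar x(t))$. By (8), $p\in L^2$ and the convergence also holds in $L^1$. Thus (20) yields

$$
\lambda+\|p\|_1+|\pi_0|+|\pi_1|+|h|>0.\tag{21}
$$

Any measurable selection $w'$ of $U(\bar x)$ is a uniform limit of selections of $U(x_\varepsilon)$. So (16) gives, for every cell and every measurable $\sigma'$ with values in $[\frac12,\frac32]$,

$$
\int_Q\big\{\sigma'(H_\lambda(\bar x,p,w')-h)-(H_\lambda(\bar x,p,\bar w)-h)\big\}dt\le0.
$$

Varying $\sigma'$ and $w'$ separately proves (iv).

Consider next the first integral in (13). The derivatives of $aY(x_\varepsilon)$ converge weakly in $L^2$ to that of $aY(\bar x)$, and they are bounded by a constant times $1+|D_\varepsilon|$. Since $\|p_\varepsilon-p\|_1\to0$ and $\|p_\varepsilon-p\|_2\|D_\varepsilon\|_2\to0$, that integral converges to its value at $(\bar x,p)$. With $Y=Y_i$ and $\zeta=0$ we deduce, for every Lipschitz $a$,

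$$
\Big|\int_0^1\dot a\;p\cdot Y_i(\bar x)\,dt+a(0)\pi_0\cdot Y_i(\bar x(0))-a(1)\pi_1\cdot Y_i(\bar x(1))\Big|\le C\int_0^1|a|(\lambda+|p|)\,dt.
$$

Hence $p\cdot Y_i(\bar x)$ agrees a.e. with an absolutely continuous function $P_i$, and

$$
|\dot P_i|\le C(\lambda+|p|),\qquad P_i(0)=\pi_0\cdot Y_i(\bar x(0)),\qquad P_i(1)=\pi_1\cdot Y_i(\bar x(1)).\tag{22}
$$

**Step 6.** *We deduce the remaining assertions.*

*Boundedness and* (ii). Put $\omega=\lambda+|h|+\sum_{i\le i_0}|P_i|$. By (6) and (iv), $|p|\le C\omega$ a.e. So $p$ is essentially bounded and every $P_i$ is Lipschitz.

For any $t$, choose $t_\nu\to t$ at which this bound and all the identities $P_i=p\cdot Y_i(\bar x)$ hold, and such that $p(t_\nu)$ has a limit $p^*$. Redefine $p(t)=\Pi(\bar x(t))p^*$. This is the unique vector of $T(\bar x(t))$ with $p(t)\cdot Y_i(\bar x(t))=P_i(t)$ for all $i$. In particular, $p$ has been changed only on a null set.

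By (5), $p$ is locally Lipschitz on each $I_j$. The estimate in (ii) follows from (5) and the identity

$$
(p(t)-p(s))\cdot Y_i(\bar x(s))=P_i(t)-P_i(s)-p(t)\cdot\big(Y_i(\bar x(t))-Y_i(\bar x(s))\big).
$$

*Assertions* (v) *and* (i). The vector $\pi_{0,\varepsilon}$ is a multiple of a chord of $X(\bar x(0))$ whose endpoints tend to $\bar x(0)$. Thus $\pi_0\in T(\bar x(0))$, and (22) gives $p(0)=\pi_0$. Likewise $p(1)=\pi_1$. Passing to the limit in (11) proves (v).

By (22), $|\dot\omega|\le C\omega$. If $\omega$ vanished at one point, it would vanish identically, and so would $\lambda,h,p,\pi_0,\pi_1$. This contradicts (21). So $\min\omega>0$. Since (iv) gives $\omega\le C(\lambda+|p|)$ a.e., assertion (i) follows.

*Assertion* (iii). Write $\varphi_t=-H_\lambda(\cdot,p(t),\cdot)$. Let $(e,\zeta)$ be bounded and measurable, with $(e(t),\zeta(t))\in T^C_{S_j}(\bar x(t),\bar w(t))$ a.e. on each $I_j$. Use (13) with this $\zeta$, with $Y=Y_i$ and with $a\ge0$. Since $\dot P_i=\dot p\cdot Y_i(\bar x)+p\cdot\frac d{dt}Y_i(\bar x)$ a.e., integration by parts shows that the first line of (13) tends to

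$$
-\int_0^1a\;\dot p\cdot Y_i(\bar x)\,dt.
$$

At the cost of an error $\varepsilon$, replace the lower limit in (13) by the value at a sufficiently small $\theta_\varepsilon\le\varepsilon$.

Fix a point $t\in E_m\cap I_j$ at which the almost everywhere convergences of Step 5 hold and $a(t)>0$. Put $s_\varepsilon=\theta_\varepsilon a(t)$. By the description of $T^C$ in Section 2, the set $S_j$ contains points

$$
(x_\varepsilon,w_\varepsilon)+s_\varepsilon(e,\zeta)+o(s_\varepsilon).
$$

The varied state is $x_\varepsilon+s_\varepsilon Y_i(\bar x)+o(s_\varepsilon)$. By Theorem 3.1(b) and the choice of the varied control as a nearest point, the varied pair lies within $s_\varepsilon(\kappa_m|Y_i(\bar x)-e|+o(1))$ of $(x_\varepsilon,w_\varepsilon)+s_\varepsilon(e,\zeta)$. Here $\kappa_m$ depends only on $m$. After enlarging $\kappa_m$, the upper limit of the last integrand of (13) is therefore at most

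$$
a\big\{\varphi_t^\circ(\bar x,\bar w;e,\zeta)+\kappa_m|Y_i(\bar x)-e|\big\}.
$$

That integrand is also bounded by $Ca(\lambda_\varepsilon+|p_\varepsilon|)$, which converges in $L^1$ to a function at most $C'a$. So Fatou's lemma applies, with the expression in braces truncated above at $C'$. Since $a\ge0$ is arbitrary,

$$
\dot p\cdot Y_i(\bar x)\le\varphi_t^\circ(\bar x,\bar w;e,\zeta)+\kappa_m|Y_i(\bar x)-e|\quad\text{a.e. on }E_m,\text{ for all }i.
$$

The vectors $Y_i(\bar x(t))$ are dense in $T(\bar x(t))$, which contains $e(t)$. Hence $\dot p\cdot e\le\varphi_t^\circ(\bar x,\bar w;e,\zeta)$ a.e.

Apply this to a countable dense family of measurable selections of $T^C_{S_j}(\bar x,\bar w)\cap B$ (see [6]). For almost every $t\in I_j$ the inequality then holds on the whole tangent cone. By separation,

$$
(\dot p(t),0)\in\operatorname{co}\partial\varphi_t(\bar x(t),\bar w(t))+N^C_{S_j}(\bar x(t),\bar w(t)).
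$$

As $\operatorname{co}\partial\varphi_t=-\operatorname{co}\partial_{x,w}H_\lambda$, this is (iii). Theorem 3.2 is proved. ∎
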